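# A SIMPLE PROOF OF THE BIAS AND VARIANCE FORMULAS FOR THE MODIFIED LOCAL CONSTANT M-SMOOTHER, WITH TWO NECESSARY CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Chang and Chu (2006) state asymptotic bias and variance formulas for a local constant M-smoother computed from binned data by global maximization. We derive these formulas from one deterministic inequality, applied once for the bias and once for the variance. The printed theorem is false in two respects, and we prove it with the two corrections that it needs. First, within the jump region, the side of the jump containing the point of estimation must carry a share of the kernel mass that stays above one half. This excludes the jump point itself. Second, outside the jump region, the bias contains an additional explicit term. It is negligible if the errors are symmetric or have a finite absolute moment of order 5/2, and that order cannot be lowered. The corrected formulas require only a finite error variance.

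*Mathematics Subject Classification*: Primary 62G05; Secondary 62G20.

*Key words and phrases*: Asymptotic bias and variance, Binning, Jump-preserving smoothing, Local constant M-smoother, Redescending M-estimator.

## 1. Introduction

A kernel smoother estimates a regression function by averaging nearby responses. Near a jump, such an average mixes two different levels. Chu, Glad, Godtliebsen and Marron (1998) avoid this by replacing the average with a local mode of the nearby responses. Their estimator is the local constant M-smoother (LCM). For its consistency, and for the principle that following the majority of the data preserves a jump in one dimension, see Hillebrand and Müller (2007).

Lin, Chang and Chu (2006) first average the responses within small bins and then take the global mode. Their Theorem 3.1 gives the bias and variance of this modified LCM in five regions of the design interval. The only proof known to us is their sketch. It lists the mean and variance of two statistics, a score and its derivative, in every region. It then argues consistency, writes the estimation error as a ratio, and appeals to approximations for the moments of functions of random variables. The denominator of the ratio depends on the estimator, and its inverse moments are not controlled. The sketch also uses only the stationarity equation, which does not distinguish the two modes present near a jump.

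Several ideas from robust estimation help with these difficulties. Linearizing an estimating equation is classical (Huber 1981), and Kuchibhotla (2018) does so through deterministic inequalities. Chen, Xing, Zhao, Xu and Principe (2017) bound the maximizer of a Gaussian criterion in the presence of outliers. For convex losses, Minsker (2018) studies M-estimators of block means, and Mathieu (2021) controls an M-estimator by its score outside an exponentially unlikely event and bounds the bias due to skewness. We also use the exponential moment bound of Chernoff (1952) and the leave-one-out device of Stein (1972). The versions needed here are proved below.

Our aim is a complete and elementary proof. Let $T$ be the rescaled estimation error, $F$ the score, and $\rho$ the weight on the correct side of the jump. When $\rho$ stays above $1/2$, we show that

$$|\rho(T-\theta)-F(\theta)|\le C(D+\theta^2)\,|T-\theta|$$

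for every sample and every $\theta$, where $D$ is a small sum of bounded independent variables. The choice $\theta=0$ gives the bias, and $\theta=\mathrm ET$ gives the variance. No random denominator occurs, no moments of the derivative of the score are computed, and the five regions are treated together. The proof takes more space than the original sketch because the calculations are included.

The theorem cannot be proved exactly as printed. It fails at the jump point, and its bias formula outside the jump region can fail for skewed errors with heavy tails. We give counterexamples and add only the qualifications that they force.

Section 2 defines the model and the estimator. Section 3 states the theorem, Section 4 gives the counterexamples, and Section 5 contains the proof.

## 2. Regression Settings and the Estimator

We observe

$$Y_i=m(i/n)+\epsilon_i,\quad i=1,\dots,n,\qquad m(x)=\mu(x)+d\,I_{[t,1]}(x), \tag{2.1}$$

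where $t\in(0,1)$ and $d\in\mathbb R$ are fixed. Let $q=1/(2b)$ be an integer. For $j=1,\dots,q$, put $p_j=(2j-1)b$, and let $\bar Y_j$ be the average of the responses whose design points lie in the bin $[p_j-b,p_j+b)$. Closed bins give the same theorem, as shown at the end of Section 5.

For a kernel $K$ and a bandwidth $h$, write $K_h=h^{-1}K(\cdot/h)$ and $S_i=\sum_j(x-p_j)^iK_h(x-p_j)$. The local linear weights at $x$ are

$$\alpha_j=\frac{\{S_2-(x-p_j)S_1\}K_h(x-p_j)}{S_0S_2-S_1^2}.$$

They may be negative near the boundary, and they satisfy

$$\sum_j\alpha_j=1,\qquad \sum_j\alpha_j(x-p_j)=0. \tag{2.2}$$

Put $\phi(z)=e^{-z^2/2}$ and $\psi(z)=z\phi(z)$. Given a second bandwidth $g$, the modified LCM $\hat m_{MOD}(x)$ is any measurable choice of a global maximizer, over $\xi\in\mathbb R$, of

$$\sum_j\alpha_j\,\phi\{(\bar Y_j-\xi)/g\}. \tag{2.3}$$

## 3. Theoretical Results

The assumptions are those of Lin, Chang and Chu (2006).

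(A1) The first two derivatives of $\mu$ exist and are Lipschitz on $[0,1]$.

(A2) $K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and zero outside $[-1,1]$.

(A3) The $\epsilon_i$ are independent copies of a variable $\epsilon$ with $\mathrm E\epsilon=0$ and $\mathrm E\epsilon^2=\sigma^2\in(0,\infty)$.

(A4) For some $\delta>0$, each of $b,h,g$ lies in $[\delta n^{-1+\delta},\delta^{-1}n^{-\delta}]$. Moreover,

$$b=o(h^2),\qquad h+(nb)^{-1}+nbh^4+(nb)^{-3/2}h^{-2}=o(g^2).$$

(A5) The sample size $n$ tends to infinity.

The table defines the five regions. It attaches to each an interval $\Lambda$ and the order $k$ of the bias.

| Region | Points | $\Lambda$ | $k$ |
|---|---|---|---|
| $R_1$ | $x=\lambda h,\ 0\le\lambda\le1$ | $[-1,\lambda]$ | 2 |
| $R_2$ | $x=1+\lambda h,\ -1\le\lambda\le0$ | $[\lambda,1]$ | 2 |
| $R_3$ | $x=t+\lambda h,\ -1\le\lambda<0$ | $[\lambda,1]$ | 1 |
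| $R_4$ | $x=t+\lambda h,\ 0\le\lambda\le1$ | $[-1,\lambda]$ | 1 |
| $R_5$ | $x\in(h,t-h)\cup(t+h,1-h)$ | $[-1,1]$ | 2 |

When $d=0$, omit $R_3$ and $R_4$ and take $R_5=(h,1-h)$. Let $\kappa_i=\int_\Lambda u^iK(u)\,du$ and $\tau_i=\int_\Lambda u^iK(u)^2du$. In $R_1$, $R_2$ and $R_5$, set

$$\beta(x)=\frac{h^2\mu''(x)}2\,\frac{\kappa_2^2-\kappa_1\kappa_3}{\kappa_0\kappa_2-\kappa_1^2},\qquad v(x)=\frac{\kappa_2^2\tau_0-2\kappa_1\kappa_2\tau_1+\kappa_1^2\tau_2}{(\kappa_0\kappa_2-\kappa_1^2)^2}.$$

In $R_5$ these reduce to $h^2\mu''(x)\kappa_2/2$ and $\tau_0$. In $R_3$ and $R_4$, set

$$\beta(x)=-h\mu'(x)\kappa_1/\kappa_0,\qquad v(x)=\tau_0/\kappa_0^2.$$

Thus $\beta(x)$ and $\sigma^2v(x)/(nh)$ are exactly the bias and variance stated by Lin, Chang and Chu (2006). Finally, let

$$\gamma_n=\mathrm E\big[\epsilon\,\phi\{\epsilon/(2nbg)\}\big].$$

**Theorem 3.1.** *Assume (2.1) and (A1)–(A5), and fix $c>0$. In $R_3\cup R_4$, consider only points with*

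$$\int_0^{|\lambda|}K(u)\,du\ge c. \tag{3.1}$$

*Uniformly over these points and all points of $R_1\cup R_2\cup R_5$,*

$$\mathrm{Bias}\{\hat m_{MOD}(x)\}=\beta(x)+\gamma_n+o(h^k), \tag{3.2}$$

$$\mathrm{Var}\{\hat m_{MOD}(x)\}=\frac{\sigma^2}{nh}\{v(x)+o(1)\}. \tag{3.3}$$

*Always $\gamma_n=o(h)$. If $\epsilon$ is symmetric or $\mathrm E|\epsilon|^{5/2}<\infty$, then $\gamma_n=o(h^2)$.*

Two remarks compare this with the printed statement.

**Remark 3.1.** {The jump region} For fixed $\lambda$, both printed formulas hold under (A1)–(A5) whenever $\int_0^{|\lambda|}K>0$. If $K(0)>0$, as for the Epanechnikov kernel, only $\lambda=0$ is excluded. Example 4.1 shows that the printed theorem fails at every excluded $\lambda$, for every kernel.

**Remark 3.2.** {The other regions} In $R_1$, $R_2$ and $R_5$, the printed variance holds under (A1)–(A5) alone. The printed bias holds with remainder $o(h^2)$ if and only if $\gamma_n=o(h^2)$. Example 4.2 shows that no moment of order below $5/2$ guarantees this.

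## 4. Counterexamples

**Example 4.1.** {Equal mass on the two sides} Let $K$ satisfy (A2), and fix $\lambda$ with $\int_0^{|\lambda|}K=0$, for instance $\lambda=0$. Take $\mu(x)=x$, $d=1$, $t=1/2$ and normal errors. Let $n=q^2$ with $q$ even, and let $g=n^{-1/24}$. Choose $h\sim n^{-1/6}$ so that $\lambda h$ is a multiple of $2b=1/q$. Then (A1)–(A5) hold, and both $t$ and $x=t+\lambda h$ are bin edges.

The weights are nonnegative and symmetric about $x$. Each bin of positive weight contains $q$ observations, and it and its mirror image lie on opposite sides of $t$. The expectations of their two averages sum to $2\xi_0$, where $\xi_0=x+1/2-1/(2n)$. Hence the law of the function (2.3) is invariant under $\xi\mapsto2\xi_0-\xi$. Its maximizer lies in the range of these bin averages, and is almost surely unique, as checked below. Therefore $\mathrm E\hat m_{MOD}(x)=\xi_0$ and

$$|\mathrm{Bias}\{\hat m_{MOD}(x)\}|\to1/2,$$

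whereas $\beta(x)=O(h)$. For $\lambda=0$ the reflection also works with $n=q^2+1$ and $\xi_0=1$. No design point then lies on an interior bin edge, so the failure does not depend on the endpoint convention.

For uniqueness, note that $\max_u\sum_j\alpha_j\phi(y_j-u)$ is Lipschitz in $(y_j)$, hence differentiable almost everywhere. At a point of differentiability, its $j$th partial derivative equals $-\alpha_j\psi(y_j-u)$ for every maximizer $u$. Two maximizers $u\ne u'$ would thus give $\psi(y_j-u)=\psi(y_j-u')$ whenever $\alpha_j>0$. This equation has the form $(y-u)e^{(u-u')y+c'}=y-u'$, so it has at most three roots by two applications of Rolle's theorem. For large $n$ there are more than three such values $y_j=\bar Y_j/g$. They have a joint density, so they are almost surely distinct.

**Example 4.2.** {Skewed heavy tails} Fix $\nu\in(2,5/2)$, and let $\epsilon=X-\mathrm EX$, where $\mathrm P(X>y)=y^{-\nu}$ for $y\ge1$. All absolute moments of order below $\nu$ are finite. Choose $\eta\in(0,1/2)$ with $(\nu-1)(4/3+\eta)<2$, and put

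$$h=n^{-1/(16/3+2\eta)},\qquad g=h^\eta,\qquad q=\lceil h^{-4}\rceil.$$

Then $2nb\sim h^{-4/3-2\eta}$, and (A4) holds. Let $s=2nbg\sim h^{-4/3-\eta}$. Since $\epsilon$ has mean zero and is bounded below, for some $c'>0$ and all large $n$,

$$-\gamma_n=\mathrm E[\epsilon\{1-\phi(\epsilon/s)\}]\ge(s/3)\,\mathrm P(\epsilon>s)-O(s^{-2})\ge c's^{1-\nu}.$$

By (3.2), $h^{-2}\mathrm{Bias}\{\hat m_{MOD}(x)\}\to-\infty$ throughout $R_1\cup R_2\cup R_5$, whereas $\beta(x)=O(h^2)$.

## 5. Proofs

Write $\langle z\rangle=\min(1,|z|)$ and $\|X\|=(\mathrm EX^2)^{1/2}$. The constant $C$ may change from line to line. Given a set $J$ of indices, let $I_j$ be the indicator of $j\in J$, and put

$$\omega_j(z)=\langle z\rangle^2\quad(j\in J),\qquad \omega_j(z)=\phi(z/2)\quad(j\notin J).$$

We use two elementary bounds, valid for all real arguments:

$$|\phi(y+z)-\phi(y)-\phi(z)+1|\le2\langle y\rangle\langle z\rangle, \tag{5.1}$$

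$$|\psi'(z-u)-I_j|\le C\{\omega_j(z)+\langle u\rangle^2\}. \tag{5.2}$$

The left side of (5.1) is at most each of $2$, $2|y|$, $2|z|$ and $|yz|$, because $0\le\phi\le1$ and $|\phi'|,|\phi''|\le1$. Bound (5.2) is trivial for $|u|>1$. For $|u|\le1$ it follows from $\psi'(y)=(1-y^2)\phi(y)$.

**Lemma 5.1.** *Let $\alpha_j,z_j$ be finitely many real numbers, and let $A,c>0$. Suppose that*

$$\sum_j\alpha_j=1,\quad \sum_j|\alpha_j|\le A,\quad \alpha_j\ge0\ \ (j\notin J),\quad \rho:=\sum_{j\in J}\alpha_j\ge\frac{1+c}2.$$

*Define*

$$Q(u)=\sum_j\alpha_j\phi(z_j-u),\quad F(u)=Q'(u)=\sum_j\alpha_j\psi(z_j-u),\quad D=\sum_j|\alpha_j|\omega_j(z_j).$$

*Then $Q$ attains its maximum. With $C$ depending only on $A$ and $c$, every maximizer $T$ satisfies $|T|\le C(1+\max_j|z_j|)$ and*

$$|\rho(T-\theta)-F(\theta)|\le C(D+\theta^2)|T-\theta|\qquad\text{for all }\theta\in\mathbb R. \tag{5.3}$$

*Proof.* Let $M=\max_j|z_j|$, and choose $s>0$ with $2A\int_s^\infty\phi\le1/2$. We have $\int Q=\sqrt{2\pi}>5/2$, and $|Q(u)|\le A\phi(|u|-M)$ for $|u|\ge M$. Hence $\int_{-M-s}^{M+s}Q\ge2$, and $Q$ attains a maximum of at least $1/(M+s)$. Since $\phi(y)\le1/y$ for $y>0$, it follows that $|T|\le M+A(M+s)$.

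Next compare $Q(T)$ with $Q(0)$. For $j\in J$, use (5.1). For $j\notin J$, use

$$\phi(z_j-T)-\phi(z_j)\le1-\phi(T)+\phi(z_j/2),$$

which holds because one of $|T|$ and $|z_j-T|$ is at least $|z_j|/2$. Summation and the Cauchy–Schwarz inequality give

$$0\le Q(T)-Q(0)\le-(2\rho-1)\{1-\phi(T)\}+2\sqrt{AD}\,\langle T\rangle+D.$$

As $1-\phi(T)\ge\langle T\rangle^2/3$, we obtain $\langle T\rangle^2\le CD$. By (5.2), $|F'(u)+\rho|\le C(D+\theta^2)$ for $u$ between $\theta$ and $T$. Integrating and using $F(T)=0$ proves (5.3). ∎

**Proof of Theorem 3.1.** All estimates below hold for large $n$, uniformly in $j$ and in the permitted $x$. Put $N=2nb$, so that bin $j$ contains $N_j=N+O(1)$ observations. By (A4), $N^{-3/2}g^{-2}=o(h^2)$, that is, $N^{-1}=o\{(gh)^{4/3}\}$. Together with $h=o(g^2)$ and $b=o(h^2)$, this gives

$$\frac{h^2+N^{-1}}{g^2}=o(h),\qquad \frac1{Ng}=o(h^{4/3}),\qquad \frac1{nh}=\frac{2b}{Nh}=o(h^{7/3}). \tag{5.4}$$

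For $0<r\le2$ we have $1-\phi(y)\le|y|^r$, so $|\gamma_n|\le(Ng)^{-r}\mathrm E|\epsilon|^{1+r}$. Taking $r=1$ gives $\gamma_n=o(h^{4/3})$. Taking $r=3/2$ gives $\gamma_n=o(h^2)$ when $\mathrm E|\epsilon|^{5/2}<\infty$. Symmetry gives $\gamma_n=0$. It remains to prove (3.2) and (3.3).

*Step 1: The weights.* Put $u_j=(x-p_j)/h$, and retain only bins with $|u_j|<1$. If $k=2$, let $J$ contain all of them. If $k=1$, let $J$ contain those whose centers lie on the same side, $[0,t)$ or $[t,1]$, as $x$. The points $u_j$, $j\in J$, form a grid of mesh $2b/h$ in $\Lambda$. Riemann sums for $S_0,S_1,S_2$ yield

$$\alpha_j=(2b/h)\{G(u_j)+o(1)\}K(u_j), \tag{5.5}$$

where $G=1$ if $k=1$, and $G(u)=(\kappa_2-\kappa_1u)/(\kappa_0\kappa_2-\kappa_1^2)$ if $k=2$. This denominator equals $\frac12\iint_{\Lambda^2}(u-u')^2K(u)K(u')\,du\,du'$. It is bounded away from zero because $\Lambda$ contains $[-1,0]$ or $[0,1]$.

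Thus $\max|\alpha_j|=O(b/h)=o(h)$ and $\sum|\alpha_j|=O(1)$. If $k=2$, then $\rho=1$. If $k=1$, the weights are nonnegative and $\rho=\kappa_0+o(1)$, where $\kappa_0\ge1/2+c$ by (3.1). The weights therefore satisfy the hypotheses of Lemma 5.1.

Now $\mu(p_j)-\mu(x)=-hu_j\mu'(x)+\frac12h^2u_j^2\mu''(x)+O(h^3)$. When $k=2$, the linear term has weighted sum zero by (2.2). Riemann sums and (5.5) then give

$$\frac1\rho\sum_{j\in J}\alpha_j\{\mu(p_j)-\mu(x)\}=\beta(x)+o(h^k),\qquad \frac1{\rho^2N}\sum_{j\in J}\alpha_j^2=\frac{v(x)+o(1)}{nh}. \tag{5.6}$$

When $d\ne0$, call the bin containing $t$ *mixed*. Its weight is $o(h^k)$. This is already shown for $k=1$. For $k=2$ we have $|x-t|>h$, so this bin has $|u_j|\ge1-b/h$. Then $K(u_j)=O(b/h)$ and $\alpha_j=O(b^2/h^2)=o(h^2)$.

*Step 2: The inequality in mean square.* Apply Lemma 5.1 with

$$z_j=\{\bar Y_j-m(x)\}/g,\qquad T=\{\hat m_{MOD}(x)-m(x)\}/g.$$

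Write $z_j=a_j+w_j$, where $a_j=\mathrm Ez_j$ and $\|w_j\|^2=\sigma^2/(N_jg^2)$. For unmixed bins,

$$ga_j=\mu(p_j)-\mu(x)+O(b)=O(h)\quad(j\in J),\qquad g|a_j|=|d|+O(h)\quad(j\notin J).$$

For these bins it follows that

$$\omega_j(a_j)+\mathrm E\omega_j(z_j)=o(h). \tag{5.7}$$

Indeed, for $j\in J$ the left side is at most $2a_j^2+\|w_j\|^2$. For $j\notin J$ it is at most $2\phi(a_j/4)+\mathrm P(|w_j|>1)$, and $\phi(a_j/4)$ decays faster than every power of $n$. Now use (5.4) and Chebyshev's inequality.

So $D$ is a sum of independent terms $D_j\in[0,h]$, and $\mathrm ED=o(h)$. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathrm Ee^{D/h}\le e^{2\mathrm ED/h}\le2,\qquad \mathrm E(z_j^2e^{D/h})\le e\,\mathrm Ez_j^2\;\mathrm Ee^{(D-D_j)/h}=O(g^{-2})=O(n).$$

The lemma gives $T^2\le C(1+\sum z_j^2)$, and there are at most $n$ bins. Hence $\|T\|<\infty$ and

$$\mathrm E\big[(1+T^2)\,I\{D>h^{5/6}\}\big]\le Cn^2\exp(-h^{-1/6})=O(n^{-4}).$$

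Since $D$ is bounded, (5.3) implies, for every nonrandom $\theta$ with $|\theta|\le1$,

$$\|\rho(T-\theta)-F(\theta)\|\le C(h^{5/6}+\theta^2)\|T-\theta\|+Cn^{-2}. \tag{5.8}$$

*Step 3: The score.* We claim that, for nonrandom $\theta=o(1)$,

$$g\,\mathrm EF(0)=\rho\{\beta(x)+\gamma_n\}+o(h^k),\qquad g^2\mathrm{Var}\,F(\theta)=\frac{\rho^2\sigma^2}{nh}\{v(x)+o(1)\}. \tag{5.9}$$

For the mean, let $\epsilon$ be one error in bin $j$. Write $w_j=y+V$, where $y=\epsilon/(N_jg)$ and $V$ is independent of $\epsilon$. By exchangeability, (5.1), and $\mathrm E[\epsilon\{\phi(V)-1\}]=0$,

$$g\,\mathrm E\psi(w_j)=\mathrm E\{\epsilon\phi(y+V)\}=\mathrm E\{\epsilon\phi(y)\}+O(\mathrm E|\epsilon y|\,\mathrm E|V|)=\gamma_n+o(h^2).$$

Here the remainder is $O(N^{-3/2}g^{-2})$, and replacing $N_j$ by $N$ costs $O(N^{-2}g^{-1})$.

For an unmixed $j\in J$, integrating (5.2) gives $|\psi(z_j)-\psi(w_j)-a_j|\le C|a_j|(a_j^2+w_j^2)$. By (5.4) and $b=o(h^2)$,

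$$g\,\mathrm E\psi(z_j)=\mu(p_j)-\mu(x)+\gamma_n+o(h^2).$$

Unmixed bins outside $J$ occur only when $k=1$. They contribute $o(h)$ to $g\,\mathrm EF(0)$, by (5.7) and $|\psi(z)|\le C\phi(z/2)$. The mixed bin contributes $o(h^k)$, since $\psi$ is bounded. Summation and (5.6) prove the first claim.

For the variance, integrating (5.2) gives

$$|\psi(z_j-\theta)-\psi(a_j-\theta)-I_jw_j|\le C|w_j|\{\omega_j(a_j)+\theta^2+\langle w_j\rangle^2\}. \tag{5.10}$$

The variables $w_j^2/\|w_j\|^2$ have mean one and converge in law to $\chi_1^2$ by the central limit theorem, so they are uniformly integrable. Also $w_j\to0$ in probability. For unmixed bins, the right side of (5.10) therefore has norm $o(\|w_j\|)$, and

$$g^2\mathrm{Var}\,\psi(z_j-\theta)=\{I_j+o(1)\}\sigma^2/N.$$

For the mixed bin, the left side is $O(1/N)$ because $\psi$ is Lipschitz, and $\alpha_j^2=o(b/h)$. Independence, $\sum\alpha_j^2=O(b/h)$ and (5.6) prove the second claim.

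*Step 4: Two choices of $\theta$.* First take $\theta=0$. By (5.4) and (5.9), $g\|F(0)\|=O(h^k)+o(h^{7/6})$. By (5.8) and $n^{-2}=o(h^2)$, the same bound holds for $g\|T\|$. Using (5.8) again,

$$|\rho g\,\mathrm ET-g\,\mathrm EF(0)|\le Ch^{5/6}\{O(h^k)+o(h^{7/6})\}+Cn^{-2}=o(h^k).$$

With (5.9), this proves (3.2).

Now take $\theta=\mathrm ET$, which is $O(h/g)=o(1)$ by (3.2). Then $\|T-\theta\|$ is the standard deviation $\mathrm{sd}(T)$, and (5.8) gives

$$|\rho\,\mathrm{sd}(T)-\mathrm{sd}\{F(\theta)\}|\le o(1)\,\mathrm{sd}(T)+Cn^{-2}.$$

With (5.9), this proves (3.3). ∎

*Closed bins.* Lin, Chang and Chu (2006) describe half-open bins, but their formula for $\bar Y_j$ includes both endpoints. With that convention, adjacent bins may share one observation, and at most two bins are mixed. Independence between bins was used twice above.

In Step 2, replace $e^{D/h}$ by $e^{D/(2h)}$, separate even and odd bins by the Cauchy–Schwarz inequality, and remove $D_{j-1}+D_j+D_{j+1}$ instead of $D_j$. In Step 3, adjacent $w_j$ have correlation $O(1/N)$. By (5.10), adjacent terms $g\psi(z_j-\theta)$ then have covariance $o(1/N)$, except for at most three pairs involving a mixed bin, whose covariance is $O(1/N)$. Thus (5.8) and (5.9), and hence the theorem, are unchanged.
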